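\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{model}{Computational model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\view}{\mathrm{View}}
\newcommand{\eps}{\varepsilon}

\title{What Graph Neural Networks Cannot See\\ in a Random Graph: Capacity vs Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves average-case depth--width lower bounds for graph neural networks with one state vector per node. The networks may use identifiers, random features, global attention and an arbitrary readout. Plant any pattern on $k$ random nodes of the random graph $G(n,q)$, with $q\le 1/2$. We show that a network of depth $d$, width $w$ and precision $p$ detects the pattern with advantage at most $50k^4\sqrt{dwp/(nq)}$, even if its readout is told where the pattern is. The same bound holds for any fixed graph perturbed by noise of rate $q$. For patterns of subpolynomial size the bound is tight up to a factor $n^{o(1)}$: the network sees nothing until its capacity $dw$ approaches the average degree, at which point it can store the whole graph. In particular, detecting a planted clique of size $n^{o(1)}$ in $G(n,1/2)$ requires capacity $n^{1-o(1)}$. The result is unconditional. It also gives polynomial round lower bounds for undirected planted clique in the broadcast congested clique, where the obstacle has been that every edge is known to two players.
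\end{abstract}

\section{Introduction}

An impossibility result is most useful to a learner when it concerns inputs that are likely to occur. For graph neural networks, the best-known limitations do not have this form. Anonymous message-passing networks are bounded by the Weisfeiler--Lehman test \citep{xu,morris} and cannot count most substructures \citep{count}. These failures come from symmetry, and they disappear once nodes have identifiers or random features \citep{loukas,abboud}.

\citet{loukas} found a limitation that survives symmetry breaking. By transferring lower bounds from distributed computing, he showed that many problems require the \emph{capacity} $dw$, the product of depth and width, to grow polynomially with the number of nodes. His hard graphs are built around a narrow cut, and his networks have no readout. He left bounds beyond the worst case as an open problem. One might therefore hope that small capacity suffices on graphs without bottlenecks, or in architectures where every node attends to every other.

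We show that this hope fails for a basic task of graph learning, that of noticing a small pattern in a noisy graph. It fails for every pattern, on random inputs, and with unrestricted global interaction between node states.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textit{problem} & \textit{input} & \textit{necessary $dw$} & \textit{sufficient $dw$}\\
\midrule
any fixed planted pattern & $G(n,q)$, $nq\ge\log n$ & $\Omega(nq/\log n)$ & $O(nq)$\\
planted $k$-clique, $k\ge 3\log_2 n$ & $G(n,1/2)$ & $\Omega(n/(k^8\log n))$ & $O(n/k)$\\
any planted $k$-node pattern & any graph, noise rate $q$ & $\Omega(nq/(k^8\log n))$ & $O(n/\log n)$\\
$K_{r,t}$ detection, fixed $r\le t$ & worst case & $\Omega(n^{1-1/r-1/t}/\log n)$ & $\tilde O(n^{1-1/r})$\\
\bottomrule
\end{tabular}
\caption{Summary of results, for $q\le1/2$. In the planted problems, ``necessary'' refers to any constant advantage and ``sufficient'' to matching the best statistical test up to $o(1)$. The upper bounds are elementary, except for the last, which is due to \citet{dko}.}
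\label{tab}
\end{table}

\subsection{Main results}

We study networks in which each node computes its next state from its own incident edges and from the past states of \emph{all} nodes. This includes message passing \citep{gilmer}, virtual nodes, and graph transformers with one token per node. The results have two sides (Table~\ref{tab}).

\medskip\noindent\textbf{I. What a network can detect.}
Section~\ref{sec:upper} records the elementary upper bounds. Once the width reaches the maximum degree, a single layer passes the entire graph to the readout.

\medskip\noindent\textbf{II. What a network cannot detect.}
Section~\ref{sec:lower} contains the main theorem, which says that in $G(n,q)$ this trivial solution is essentially optimal for small patterns. Take any random graph with independent edges whose probabilities lie in $[q,1-q]$, and overwrite the subgraph on $k$ random nodes with a prescribed pattern. The joint law of the planted location and of \emph{all states of all nodes in all layers} changes by at most
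\[
50\,k^4\sqrt{\frac{dwp}{nq}}
\]
in total variation, where $p$ is the number of bits per variable. Lower bounds for decision, optimization and estimation problems follow directly.

\subsection{Discussion}

\textit{The essential point is the polynomial dependence on $k$.} A standard entropy argument shows that a short summary of a graph says little about a random small subgraph. That argument controls typical values of the subgraph. Applied to one prescribed value, it loses a factor exponential in the number of prescribed edges. The loss cannot be avoided for general summaries, since one bit can announce whether a clique is present. Our theorem covers patterns that almost never occur by chance, which are the ones that an unrestricted observer detects easily.

\textit{The graph needs no bottleneck.} A dense random graph has diameter two and nearly optimal expansion, and our networks communicate globally in any case. The constraint is that a node must summarize its incident edges without knowing which of them matter.

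\textit{Depth offers no shortcut.} The bound holds however the capacity is divided between depth and width. For small patterns in $G(n,q)$ it is nearly attained at depth one.

\paragraph{Relation to previous impossibility results.}
Three lines of work are relevant. The first derives capacity bounds from two-party communication, for message passing \citep{loukas} and for transformers \citep{sanford,yehudai}. \citet{loukas2} also obtained average-case bounds for isomorphism, on distributions constructed to have a small cut. Dividing the nodes between two players cannot prove our theorem. One player would own half of a large planted clique and would find it without communicating.

The second line concerns the broadcast congested clique. \citet{dko} proved worst-case bounds for subgraph detection in this model. The closest work to ours is that of \citet{cg}. They proved a polynomial lower bound for planted cliques of size up to $n^{1/4-\delta}$ in \emph{directed} random graphs, where a node sees only its outgoing edges. Their proof uses the independence of the players' inputs given the clique, and they left the undirected case open. In an undirected graph every edge is seen twice. Such sharing is a recognized obstacle to information-theoretic arguments \citep{llsw}. It has been handled by round elimination on recursively constructed inputs, which gives bounds of order $\log\log n$ rounds \citep{akz,as}. To our knowledge, ours is the first polynomial lower bound for undirected planted clique in this model.

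The third line proves average-case hardness for other classes of algorithms. These include statistical queries \citep{feldman}, sum-of-squares relaxations \citep{barak}, protocols whose players hold separate shares of the input \citep{rashtchian}, first-order methods with boundedly many iterations \citep{cmw}, and local networks of bounded depth \citep{gamarnik}. None of these classes contains the networks considered here.

The proof borrows three ideas. Lemma~\ref{lem:row} is a variant of the single-player estimate of \citet{cg}. Lemma~\ref{lem:info} uses the telescoping argument behind pinning lemmas \citep{montanari,rt}. The use of a product factorization to reach atypical inputs is in the spirit of cut-and-paste \citep{bjks}. The new ingredient is a resampling procedure whose success can be analyzed without planting and then transferred to the planted graph.

\paragraph{Limitations.}
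First, for planted clique we obtain polynomial bounds when $k\le n^{1/8-\delta}$. The range from there to the conjectured threshold $\sqrt n$ remains open. Second, as in \citet{loukas}, states have finite precision and layers have unlimited computational power. The latter strengthens the lower bounds, but it means that the upper bounds say nothing about running time. Third, the model excludes higher-order networks, in which pairs of nodes exchange messages with other pairs. Structural encodings, such as subgraph counts, are covered only if the layers needed to compute them are counted.

\paragraph{Notation.}
The node set is $V=\{1,\dots,n\}$. Each unordered pair carries an attribute $a_{uv}$ from a finite alphabet. For a simple graph this is the edge indicator. The \emph{row} of $v$ is $a_v=(a_{uv})_{u\ne v}$. We write $t_+=\max(t,0)$, and $\tilde O$ hides logarithmic factors. Further definitions are in Appendix~\ref{app:defs}.

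\section{The graph neural network computational model}

We allow every layer to be an arbitrary function of the information available to a node.

\begin{model}[Node-state network]\label{model}
Draw a seed $\omega$ independently of the input. For each layer $t=1,\dots,d$ and each node $v$, compute
\[
x_v^{(t)}=\textsc{Up}_t\Big(v,\ a_v,\ \big(x_u^{(t')}\big)_{u\in V,\ t'<t},\ \omega\Big).
\]
Return $\textsc{Read}(\tau,\omega)$, where the \emph{transcript} $\tau$ is the list of all states $x_v^{(t)}$.
\end{model}

A message-passing layer is the case in which $v$ aggregates over the neighbors listed in $a_v$. A global attention layer aggregates over all nodes, possibly with a bias or mask that depends on $a_{uv}$. An embedding of adjacency rows as tokens counts as the first layer. Edge states that are updated from the states of their endpoints are also covered, because either endpoint can recompute them. Random features, and node attributes independent of the input, are part of $\omega$.

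\paragraph{Depth and width.}
The depth is $d$. Each state has $w$ variables of $p$ bits, so a node produces
\[
b=dwp\ge1
\]
bits in total. The main theorem holds for any $p$. Elsewhere we follow \citet{loukas} and take $p=\Theta(\log n)$. A network of width one is then the same as a $d$-round algorithm in the broadcast congested clique with public randomness.

\paragraph{Random graphs and patterns.}
A \emph{background} is a distribution under which the attributes $a_{uv}$ are independent. They need not be identically distributed. A \emph{pattern} on $k$ nodes assigns a set $h_{ij}$ of attribute values to each pair $1\le i<j\le k$. For simple graphs, the sets $\{1\}$, $\{0\}$ and $\{0,1\}$ prescribe an edge, a non-edge and nothing, respectively. The pattern is \emph{$q$-feasible} if
\[
\Pr[a_{uv}\in h_{ij}]\ge q\qquad\text{for all } u\ne v \text{ and all } i<j.
\]
This condition concerns one pair at a time. The pattern as a whole may be extremely unlikely.

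Let $S=(s_1,\dots,s_k)$ be a uniformly random tuple of distinct nodes. In the \emph{null} experiment, the graph is drawn from the background independently of $S$. In the \emph{planted} experiment, $S$ is drawn first, and the graph is drawn from the background conditioned on $a_{s_is_j}\in h_{ij}$ for all $i<j$. To \emph{plant a graph $H$} means to prescribe its edges and nothing else. The network may depend on the background and the pattern.

\section{Sufficient conditions for detection}\label{sec:upper}

The following facts provide the benchmark for the lower bound. The first is observed by \citet{loukas}, and the second is the usual subsampling test.

\begin{proposition}\label{prop:upper}
\begin{enumerate}[label=(\alph*),nosep]
\item On simple graphs of maximum degree at most $D\ge1$, every function of the graph is computed by a network of depth one and width $O(\min\{D,n/\log n\})$.
\item For $k\ge3\log_2n$, a network of depth one and width $O(n/k)$ detects a $k$-clique planted in $G(n,1/2)$ with error $o(1)$.
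\end{enumerate}
\end{proposition}

When $nq\ge\log n$, the maximum degree of $G(n,q)$ is $O(nq)$ with high probability. Capacity $O(nq)$ is therefore enough to run any statistical test for a fixed pattern.

\section{Impossibility results as a function of depth and width}\label{sec:lower}

All our impossibility results follow from one theorem. It is proved in Appendix~\ref{app:main}, and Appendix~\ref{app:idea} explains the proof informally.

\begin{theorem}[Planted patterns are invisible]\label{thm:main}
Fix a background, a $q$-feasible pattern on $k$ nodes, and a node-state network of depth $d$, width $w$ and precision $p$. The total variation distance between the laws of $(S,\tau,\omega)$ in the null and planted experiments is at most
\[
\eps:=50\,k^4\sqrt{\frac{dwp}{nq}}.
\]
\end{theorem}

Every pattern is $q$-feasible when all edge probabilities lie in $[q,1-q]$. One example is an arbitrary fixed graph in which each pair is flipped independently with probability $q\le1/2$. By conditioning on the latent variables, the theorem also applies to block models and graphons with probabilities in this range. In those models the network may be given the latent variables.

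\subsection{Impossibility results for decision problems}

Consider the balanced classification task whose two classes are the null and planted graphs. By Theorem~\ref{thm:main}, every network has test accuracy at most $(1+\eps)/2$, however it was trained. This holds even when the two classes are almost disjoint.

\paragraph{Fixed patterns.}
For a graph $H$ with at least one edge, let $\rho(H)$ be the largest ratio of edges to nodes among its subgraphs. If a densest subgraph has $v'$ nodes and $e'$ edges, a union bound gives
\begin{equation}\label{eq:first}
\Pr[G(n,q)\text{ contains }H]\le n^{v'}q^{e'}=\big(q\,n^{1/\rho(H)}\big)^{e'}.
\end{equation}
Together with Proposition~\ref{prop:upper}(a), this locates the required capacity within one logarithmic factor.

\begin{corollary}[Capacity vs degree]
Fix $H$ with $\rho(H)>1$. Suppose that $nq\ge\log n$ and $q=o(n^{-1/\rho(H)})$. For detecting a copy of $H$ planted in $G(n,q)$, some network with $dw=O(nq)$ has accuracy $1-o(1)$, and every network with $dw=o(nq/\log n)$ has accuracy $1/2+o(1)$.
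\end{corollary}

\paragraph{Planted clique.}
With high probability, $G(n,1/2)$ has no clique or independent set of size $\lceil3\log_2n\rceil$. A planted clique of at least that size can thus be detected by exhaustive search.

\begin{corollary}
Detecting a $k$-clique planted in the undirected graph $G(n,1/2)$ with constant advantage requires $dw=\Omega(n/(k^8\log n))$. The same bound holds for the number of rounds in the broadcast congested clique. For $3\log_2n\le k\le n^{o(1)}$, the optimal capacity and the optimal number of rounds are both $n^{1-o(1)}$.
\end{corollary}

\paragraph{Worst-case subgraph detection.}
Take $q=n^{-1/\rho(H)}/10$ in \eqref{eq:first}. An algorithm that detects $H$ with error $1/3$ on every graph then has advantage at least $2/3-1/3-1/10>1/5$ in the planted problem.

\begin{corollary}
For every fixed $H$ with at least one edge, randomized detection of $H$ requires capacity $\Omega(n^{1-1/\rho(H)}/\log n)$, and as many rounds in the broadcast congested clique.
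\end{corollary}

For the complete bipartite graph $K_{r,t}$ with $r\le t$, the exponent is $1-1/r-1/t$. This exceeds the exponent $1/2$ of \citet{dko} whenever $1/r+1/t<1/2$. As $t$ grows, it approaches the exponent $1-1/r$ of their algorithm.

\subsection{Impossibility results for estimation problems}

In the null experiment, the output is independent of $S$. Since Theorem~\ref{thm:main} compares joint laws that include $S$, it also rules out locating the pattern.

\begin{corollary}\label{cor:locate}
Suppose that a network outputs a list of at most $t$ nodes. In the planted experiment, the list contains a planted node with probability at most $kt/n+\eps$.
\end{corollary}

Nor can the pattern be read from the learned representations once its location is revealed. By the triangle inequality, any two $q$-feasible patterns on $k$ nodes give laws of $(S,\tau,\omega)$ at distance at most $2\eps$.

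\subsection{Impossibility results for optimization problems}

The bound of \citet{loukas} for maximum independent set concerns exact solutions in the worst case. Here we obtain a polynomial approximation gap on random inputs.

\begin{corollary}
Fix $0<\delta<1/8$, and plant an independent set of size $k=\lfloor n^{1/8-\delta}\rfloor$ in $G(n,1/2)$. A network with $dw=o(n^{8\delta}/\log n)$ outputs an independent set of size at least $3\log_2n$ with probability $o(1)$.
\end{corollary}

Indeed, by Corollary~\ref{cor:locate}, the first $\lceil3\log_2n\rceil$ output nodes avoid $S$ with probability $1-o(1)$. With high probability there is no independent set of that size outside $S$.

\section{Conclusion}

For networks with one state per node, noticing a small pattern in a random graph takes almost as much capacity as storing the graph. Identifiers, depth, global attention and an unrestricted readout do not change this. The main remaining question is whether polynomial capacity is necessary for all planted cliques of size up to $n^{1/2-\delta}$. A proof would have to keep $S$ hidden from the readout, because the degrees of the nodes in a known $S$ reveal a clique once $k\gg n^{1/3}$.

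\appendix

\section{Definitions and standard inequalities}\label{app:defs}

In $G(n,q)$, each unordered pair is an edge independently with probability $q$. The total variation distance between $P$ and $Q$ is $\max_{\cA}(P(\cA)-Q(\cA))$. It bounds $|\E_Pg-\E_Qg|$ for every $g$ with values in $[0,1]$. The \emph{advantage} of a test is the difference between its acceptance probabilities in the two experiments.

Relative entropy $\KL$ and mutual information $I$ use natural logarithms. Besides their chain rules, we need the following facts.

\begin{enumerate}[label=(A\arabic*)]
\item $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le\KL(P\|Q)$.
\item For $q'\le q$, $\KL(\mathrm{Ber}(q')\|\mathrm{Ber}(q))\ge(q-q')^2/(2q)$.
\item If $Y$ has independent coordinates $Y_u$, then $\sum_uI(Y_u;M)\le I(Y;M)$ for every $M$.
\item For $r_i\ge0$, $\prod_ir_i\ge\prod_i\min(1,r_i)\ge1-\sum_i(1-r_i)_+$.
\item For $\xi\ge0$ and $\xi'>0$,
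\[
(1-\xi^2)_+\le2(1-\xi)_+
\qquad\text{and}\qquad
\big(1-(\xi/\xi')^2\big)_+\le2|1-\xi|+2|1-\xi'|.
\]
\end{enumerate}
The second part of (A5) follows from the first, from (A4), and from $1-1/\xi'\le\xi'-1$.

\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

For (a), each node stores its list of neighbors or its adjacency row, whichever is shorter. The readout reconstructs the graph.

For (b), let $t=\min\{n,\lceil6n\log_2n/k\rceil\}$. Each of the first $t$ nodes stores its $t$ adjacency bits to those nodes, which takes $O(n/k)$ variables. The readout looks for a clique of size $c=\lceil3\log_2n\rceil$ among them. In the null experiment one exists with probability at most $n^c2^{-c(c-1)/2}=o(1)$. In the planted experiment one certainly exists if $t=n$. Otherwise, the number of planted nodes among the first $t$ is hypergeometric, with mean at least $6\log_2n$ and variance at most its mean. Chebyshev's inequality finishes the proof.\qed

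\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to prove the bound for each fixed seed, so the network is deterministic from now on. We may assume $k\ge2$ and $\eps<1$. Set
\[
m=\Big\lfloor\frac{n}{2k^2}\Big\rfloor,\qquad\theta=\sqrt{\frac{b}{mq}}.
\]
Since $nq>2500k^8b$, we have $m\ge n/(4k^2)$, $mq\ge k$ and $\theta\le1$.

\paragraph{Consistency.}
Let $\tau$ be any candidate transcript. Put $F_u(\tau,a_u)=1$ if every state of $u$ listed in $\tau$ is the one that $u$ computes from $a_u$ and the earlier states in $\tau$. Otherwise put $F_u(\tau,a_u)=0$. Induction on the layer gives two facts.
\begin{enumerate}[label=(F\arabic*)]
\item The actual transcript equals $\tau$ if and only if $F_u(\tau,a_u)=1$ for all $u$.
\item Let $U\subseteq V$, and fix the rows of all nodes outside $U$. At most $2^{b|U|}$ strings $\tau$ satisfy $F_u(\tau,a_u)=1$ for all $u\notin U$, because the states of $U$ determine the other states.
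\end{enumerate}

\paragraph{The induction.}
For each pair $i<j$ we reserve two sets of auxiliary nodes. The set $A_{ij}$ has size $m-1$. The size of $B_{ij}$ is uniform on $\{m,\dots,2m-1\}$, independently over the pairs. Given the sizes, choose $S$ and all these sets uniformly subject to being disjoint. This uses at most $3mk^2/2\le n$ nodes. Call the resulting collection the \emph{layout} $\Lambda$. It is used only in the analysis.

Let $\PP_j$ be the experiment that draws $\Lambda$ and then plants only the pairs among $s_1,\dots,s_j$. Write $\E_j$ for its expectation. Thus $\PP_1$ is the null experiment and $\PP_k$ is the planted one. Define
\[
\view_j=\Big(\Lambda,\ \tau,\ \text{the rows of all nodes in }\bigcup_{j'>j}\Big(\{s_{j'}\}\cup\bigcup_{i<j'}(A_{ij'}\cup B_{ij'})\Big)\Big).
\]
Let $\eps_j$ be the total variation distance between the laws of $\view_j$ under $\PP_j$ and $\PP_1$. Clearly $\eps_1=0$. We will prove that
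\begin{equation}\label{eq:step}
\eps_j\le\eps_{j-1}+25k^2\theta\qquad(2\le j\le k).
\end{equation}
Since $\view_k$ contains $(S,\tau)$ and $25k^3\theta\le50k^4\sqrt{b/(nq)}$, this proves the theorem.

\subsubsection*{Step 1: the posterior of the next planted node}

Fix $j$. From here on, the indices $i$ and $g$ range over $1,\dots,j-1$. Write
\[
v=s_j,\qquad A_i=A_{ij},\qquad B_i=B_{ij},\qquad R_i=A_i\cup\{s_i\}.
\]
Partition the attributes into three kinds:
\begin{itemize}[nosep]
\item $y_i$, the $m$ attributes between $v$ and $R_i$;
\item $z_i$, the attributes between $B_i$ and $R_i$;
\item $o$, all the other attributes.
\end{itemize}
Put $y=(y_i)_i$ and $z=(z_i)_i$, and call $\cE=(\Lambda,\tau,o)$ the \emph{environment}. The letter $\mu$ denotes the background law of the attributes in question, and $\mu_i$ denotes that of $y_i$.

Note that $\view_j$ is a function of $\cE$, and also a function of $\view_{j-1}$. The density of $\PP_j$ with respect to $\PP_{j-1}$ is
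\begin{equation}\label{eq:L}
L(y)=\prod_i\ell_i(y_i),\qquad
\ell_i(y_i)=\frac{\one[a_{s_iv}\in h_{ij}]}{\mu(a_{s_iv}\in h_{ij})}.
\end{equation}

Everything in Steps 1 and 2 holds under both $\PP_1$ and $\PP_{j-1}$, and $\E$ denotes either expectation. In both experiments, given $\Lambda$, the pair $(y,z)$ has law $\mu$ and is independent of $o$. Among these attributes, $v$ sees only $y$, a node of $R_i\cup B_i$ sees only parts of $(y_i,z_i)$, and every other node sees none. By (F1), the law of $y$ given $\cE$ is therefore
\begin{equation}\label{eq:pi}
\pi(y)\propto\mu(y)f(y)\prod_i\alpha_i(y_i),\qquad
\alpha_i(y_i)=\sum_{z_i}\mu(z_i)\prod_{u\in R_i\cup B_i}F_u,
\end{equation}
where $f(y)=F_v$. Here $\tau$ and $o$ are held fixed in each $F_u$.

We compare $\pi$ with the law obtained by dropping the consistency conditions of $s_1,\dots,s_{j-1}$:
\begin{equation}\label{eq:pihat}
\hat\pi(y)\propto\mu(y)f(y)\prod_i\beta_i(y_i),\qquad
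\beta_i(y_i)=\sum_{z_i}\mu(z_i)\prod_{u\in A_i\cup B_i}F_u.
\end{equation}
Since $\beta_i\ge\alpha_i$, the support of $\hat\pi$ contains that of $\pi$. Both laws are functions of $\cE$. The only rows involved in \eqref{eq:pihat} are those of $v$ and of the nodes in the sets $A_i\cup B_i$. Hence \emph{$\hat\pi$ is also a function of $\view_{j-1}$}, as is $y$.

Let $y_{-i}$ denote all blocks except $y_i$. The conditional laws of one block under $\pi$ and $\hat\pi$ are
\begin{equation}\label{eq:K}
K_i(y_i\mid y_{-i})\propto\mu_i(y_i)f(y)\alpha_i(y_i),\qquad
\hat K_i(y_i\mid y_{-i})\propto\mu_i(y_i)f(y)\beta_i(y_i).
\end{equation}

\begin{lemma}\label{lem:info}
For every $i$,
\[
\E\,\KL\big(K_i(\cdot\mid y_{-i})\,\big\|\,\mu_i\big)\le2b
\qquad\text{and}\qquad
\E\,\KL\big(K_i(\cdot\mid y_{-i})\,\big\|\,\hat K_i(\cdot\mid y_{-i})\big)\le\frac bm.
\]
\end{lemma}

\begin{proof}
Condition throughout on $s_1,\dots,s_{j-1}$ and $A_i$. The graph is then independent of the rest of the layout. Let $C$ be any set of nodes disjoint from those just fixed, and let $X_C$ be the array of attributes between $R_i$ and $C$. It has one column for each node of $C$. Its entries have the background law and are independent of the remaining attributes $X_C^{\mathrm{out}}$.

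Given $\tau$ and $X_C^{\mathrm{out}}$, define two laws on $X_C$:
\[
P_C\propto\mu(X_C)\prod_{u\in R_i\cup C}F_u,\qquad
Q_C\propto\mu(X_C)\prod_{u\in A_i\cup C}F_u.
\]
By (F1), $P_C$ is the true conditional law of $X_C$. For $C=B_i\cup\{v\}$, summing out $z_i$ and comparing with \eqref{eq:K} shows that the marginals of $P_C$ and $Q_C$ on column $v$ are $K_i(\cdot\mid y_{-i})$ and $\hat K_i(\cdot\mid y_{-i})$. The size $N$ of this set is uniform on $\{m+1,\dots,2m\}$. Given $N$, the set $C$ is uniform, and given $C$, the node $v$ is uniform in $C$.

\emph{First bound.} Fix $C$. By (F2) with $U=R_i\cup C$,
\[
I(X_C;\tau\mid X_C^{\mathrm{out}})\le(m+N)b.
\]
By (A3), the information about one column, averaged over the $N$ columns, is at most $(m+N)b/N\le2b$. This average is the expected relative entropy in the statement.

\emph{Second bound.} For a fixed set $C$, let $\Phi(C)=\E\,\KL(P_C\|Q_C)$. We first show that $\Phi(C)\le b$. Fix $X_C^{\mathrm{out}}$, and for each candidate transcript $\tau$ put
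\[
Z(\tau)=\sum_{X_C}\mu(X_C)\prod_{u\in V}F_u,\qquad
Z'(\tau)=\sum_{X_C}\mu(X_C)\prod_{u\ne s_i}F_u.
\]
Then $Z$ is the law of the transcript. By (F2) with $U=\{s_i\}$, we have $\sum_\tau Z'(\tau)\le2^b$. When $Z(\tau)>0$, all factors with $u\notin R_i\cup C$ equal one. In that case $P_C$ is $Q_C$ conditioned on the event $F_{s_i}=1$, whose $Q_C$-probability is $Z(\tau)/Z'(\tau)$. Jensen's inequality gives
\[
\sum_{\tau:Z(\tau)>0}Z(\tau)\log\frac{Z'(\tau)}{Z(\tau)}\le\log\sum_\tau Z'(\tau)\le b.
\]
Hence $0\le\Phi(C)\le b$.

For $v\in C$, conditioning $P_C$ and $Q_C$ on the actual value of column $v$ gives exactly $P_{C\setminus\{v\}}$ and $Q_{C\setminus\{v\}}$. By the chain rule, the expected relative entropy between their marginals on column $v$ is $\Phi(C)-\Phi(C\setminus\{v\})$. Let $\Phi_N$ be the average of $\Phi$ over sets of size $N$. Averaging over $N$, $C$ and $v$ yields
\[
\frac1m\sum_{N=m+1}^{2m}(\Phi_N-\Phi_{N-1})=\frac{\Phi_{2m}-\Phi_m}{m}\le\frac bm.\qedhere
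\]
\end{proof}

\subsubsection*{Step 2: resampling the blocks}

Starting from $y$, resample the blocks in order, each from its conditional law given the current values of the others. Write $y'$ for the result and $c_i=(y'_{<i},y_{>i})$ for the other blocks at step $i$. Using $\pi$ or $\hat\pi$ gives the kernels
\[
\kappa(y'\mid y)=\prod_iK_i(y_i'\mid c_i),\qquad
\hat\kappa(y'\mid y)=\prod_i\hat K_i(y_i'\mid c_i).
\]
Each step of $\kappa$ preserves $\pi$, and each step of $\hat\kappa$ preserves $\hat\pi$. When $y$ is understood, we write $\kappa,\hat\kappa$ for these laws of $y'$, and $\kappa_i,\hat\kappa_i$ for their marginals on block $i$.

Extend both experiments by drawing $y'$ from $\kappa(\cdot\mid y)$. Given $\cE$, every intermediate vector $(y'_{\le i},y_{>i})$ has law $\pi$. This has three consequences.
\begin{enumerate}[label=(S\arabic*)]
\item Given $\Lambda$, the vector $y'$ has law $\mu$. In particular, $\E L(y')=\E\ell_i(y_i')=1$ and $\E\ell_i(y_i')^2\le1/q$.
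\item The pair $(\cE,c_i)$ has the same law as $(\cE,y_{-i})$. So Lemma~\ref{lem:info} and the chain rule give
\[
\E\,\KL(\kappa\|\mu)\le2kb,\qquad\E\,\KL(\kappa\|\hat\kappa)\le kb/m.
\]
\item Given $(\cE,c_i)$, each of $y_i$ and $y_i'$ has law $K_i(\cdot\mid c_i)$. Define the almost surely positive variables
\[
\xi_i=\sqrt{\frac{\hat K_i(y_i\mid c_i)}{K_i(y_i\mid c_i)}},\qquad
\xi_i'=\sqrt{\frac{\hat K_i(y_i'\mid c_i)}{K_i(y_i'\mid c_i)}}.
\]
By (A1) and Lemma~\ref{lem:info}, $\E(1-\xi_i)^2\le b/m$ and $\E(1-\xi_i')^2\le b/m$.
\end{enumerate}

The next quantity measures how well $\hat\kappa$ can impose all the prescribed attributes of $v$ at once, while each block looks as though only its own prescription had been imposed. For a nonnegative measure $\nu$ on the values of $y'$, write $|\nu|$ for its total mass and $\nu_i$ for its marginal on block $i$. Define the \emph{defect}
\begin{equation}\label{eq:defect}
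\Delta=\min_{0\le\nu\le L\hat\kappa}\Big\{(1-|\nu|)_++\sum_i\sum_\sigma\big(\nu_i(\sigma)-\ell_i(\sigma)\hat\kappa_i(\sigma)\big)_+\Big\}.
\end{equation}
Here $\sigma$ ranges over the values of block $i$, and the constraint on $\nu$ is pointwise. Taking $\nu=0$ shows that $0\le\Delta\le1$. The defect is determined by $\Lambda$, $\hat\pi$ and $y$. It is therefore \emph{a function of $\view_{j-1}$, and it is the same function in both experiments}.

\subsubsection*{Step 3: a small defect allows one more node to be planted}

\begin{lemma}\label{lem:transfer}
For every event $\cA$ determined by $\view_j$,
\[
\PP_j(\cA)\ge\E_{j-1}\big[\one_\cA(1-\Delta)\big]-10k^2\theta.
\]
\end{lemma}

\begin{proof}
All expectations in this proof are under $\PP_{j-1}$. Since $\cA$ is determined by $\cE$, equation \eqref{eq:L} gives
\[
\PP_j(\cA)=\E\Big[\one_\cA\sum_{y'}\pi(y')L(y')\Big].
\]
Fix $\cE$ and put $\lambda_i=\alpha_i/\beta_i$ wherever $\beta_i>0$. By \eqref{eq:pi} and \eqref{eq:pihat}, there is a constant $\gamma>0$ such that $\pi(y)=\gamma\hat\pi(y)\prod_i\lambda_i(y_i)$ on the support of $\hat\pi$. Because $\hat\kappa$ preserves $\hat\pi$,
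\begin{align*}
\sum_{y'}\pi(y')L(y')
&=\gamma\sum_y\hat\pi(y)\sum_{y'}\hat\kappa(y'\mid y)L(y')\prod_i\lambda_i(y_i')\\
&\ge\sum_{y:\pi(y)>0}\pi(y)\sum_{y'}\hat\kappa(y'\mid y)L(y')\prod_ir_i(y_i'),
\qquad r_i(\sigma):=\frac{\lambda_i(\sigma)}{\lambda_i(y_i)}.
\end{align*}

Fix $y$ as well, and let $\nu$ attain the minimum in \eqref{eq:defect}. Each factor $r_i$ depends on only one block of $y'$. By (A4), the inner sum is therefore at least
\[
|\nu|-\sum_i\sum_\sigma\nu_i(\sigma)(1-r_i(\sigma))_+
\ \ge\ 1-\Delta-\sum_i\sum_{y'}\hat\kappa(y')\varphi_i(y_i'),
\]
where $\varphi_i=\ell_i\cdot(1-r_i)_+$ takes values in $[0,1/q]$. Since $y$ has law $\pi$ given $\cE$, we obtain
\begin{equation}\label{eq:transfer}
\PP_j(\cA)\ge\E[\one_\cA(1-\Delta)]-\sum_i\E\sum_{y'}\hat\kappa(y')\varphi_i(y_i').
\end{equation}

Pointwise, $\hat\kappa\le2\kappa+2(\sqrt{\hat\kappa}-\sqrt\kappa)^2$. So (A1) and (S2) give
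\[
\E\sum_{y'}\hat\kappa(y')\varphi_i(y_i')\le2\,\E\varphi_i(y_i')+2k\theta^2,
\]
where on the right $y'$ is drawn from $\kappa$. For fixed $c_i$, the ratio $K_i/\hat K_i$ is proportional to $\lambda_i$ by \eqref{eq:K}. Hence $r_i(y_i')=(\xi_i/\xi_i')^2$. By (A5), Cauchy--Schwarz, (S1) and (S3),
\[
\E\varphi_i(y_i')\le2\,\E\big[\ell_i(y_i')\big(|1-\xi_i|+|1-\xi_i'|\big)\big]\le4\sqrt{\frac1q}\sqrt{\frac bm}=4\theta.
\]
The sum subtracted in \eqref{eq:transfer} is thus at most $k(8\theta+2k\theta^2)\le10k^2\theta$.
\end{proof}

\subsubsection*{Step 4: the defect is small in the null experiment}

We first need an estimate about a single vector with independent coordinates.

\begin{lemma}\label{lem:row}
Let $Y$ consist of at most $k$ blocks $Y_i$, each with $m$ coordinates $Y_{iu}$, and let all coordinates be independent. For each coordinate, let $T_{iu}$ be an event determined by it, with probability $q_{iu}\ge q$. Assume $mq\ge k$. Let $M$ be any finite random variable. Let $s=(s_i)_i$ consist of independent uniform indices, one per block, independent of $(Y,M)$. Put
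\[
\ell_i=\frac{\one[T_{is_i}]}{q_{is_i}},\qquad
\bar\ell_i=\frac1m\sum_u\frac{\one[T_{iu}]}{q_{iu}}.
\]
Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E(\bar\ell_i-1)^2\le1/(mq)$, and $\E\prod_{i\in J}\bar\ell_i^{\,2}\le e$ for every set $J$ of blocks;
\item $\E\big(1-\E[\prod_i\ell_i\mid M,s]\big)_+\le\sqrt{2ek\,I(Y;M)/(mq)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\bar\ell_i$ is an average of $m$ independent variables with mean one and variance at most $1/q$. Different blocks are independent, and $(1+1/(mq))^k\le e$. This proves (a).

For (b), let $D_i=\E[\ell_i\mid M,Y_{<i},s]$. It depends on $s$ only through $s_i$. When $s_i=u$, it equals $\Pr[T_{iu}\mid M,Y_{<i}]/q_{iu}$. By (A2), data processing and (A3),
\[
\E(1-D_i)_+^2\le\frac{2}{mq}\sum_uI(Y_{iu};M,Y_{<i})\le\frac{2}{mq}I(Y_i;M\mid Y_{<i}).
\]
We have the telescoping identity
\[
1-\prod_i\ell_i=\sum_i(1-\ell_i)\prod_{g<i}\ell_g.
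\]
When taking its expectation given $(M,s)$, we may replace the factor $1-\ell_i$ in term $i$ by $1-D_i$. Hence the left side of (b) is at most
\[
\sum_i\E\Big[(1-D_i)_+\prod_{g<i}\ell_g\Big]
=\sum_i\E\Big[(1-D_i)_+\prod_{g<i}\bar\ell_g\Big]
\le\sum_i\sqrt{\frac{2e\,I(Y_i;M\mid Y_{<i})}{mq}}.
\]
The equality averages over $s_g$ for $g<i$. The inequality is Cauchy--Schwarz together with (a). The chain rule and one more application of Cauchy--Schwarz give (b).
\end{proof}

\begin{lemma}\label{lem:null}
$\E_1\Delta\le15k^2\theta$.
\end{lemma}

\begin{proof}
All expectations in this proof are under $\PP_1$, where the graph is independent of the layout. Let $\Lambda^\circ$ be the layout with each pair $(s_i,A_i)$, $i<j$, replaced by the unmarked set $R_i$. Write $s=(s_i)_{i<j}$ and $M=(\tau,o,y)$.

The definitions of $M$, $\pi$, $K_i$ and $\kappa$ use the layout only through $\Lambda^\circ$. Given $\Lambda^\circ$, the nodes $s_i\in R_i$ are therefore independent, uniform, and independent of $(M,y')$. By \eqref{eq:K}, the kernel $\hat K_i$, and hence $\xi_i'$, depends on $s$ only through $s_i$.

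From now on, $\ell_i$ and $L$ are evaluated at $y'$ unless an argument is shown, and $\bar\ell_i$ is the average of $\ell_i$ over $s_i$. By (S1), Lemma~\ref{lem:row} applies to $y'$ conditionally on $\Lambda^\circ$. By (S2) and the independence of the blocks,
\[
I(y'_{-i};M,y_i'\mid\Lambda^\circ)\le I(y';M\mid\Lambda^\circ)=\E\,\KL(\kappa\|\mu)\le2kb.
\]
Define
\[
W=\E[L\mid\Lambda,M],\qquad
W_i=\E\Big[\prod_{g\ne i}\ell_g\ \Big|\ \Lambda,M,y_i'\Big].
\]
Apply Lemma~\ref{lem:row}(b) to $y'$ with side information $M$, and to $y'_{-i}$ with side information $(M,y_i')$. Averaging over $\Lambda^\circ$, by concavity of the square root and $2\sqrt e<4$, gives
\begin{equation}\label{eq:W}
\E(1-W)_+\le4k\theta,\qquad\E(1-W_i)_+\le4k\theta.
\end{equation}

We bound $\Delta$ by substituting in \eqref{eq:defect} the measure
\[
\nu(y')=L(y')\,\kappa(y')\prod_i\min\{1,(\xi_i')^2\},
\]
set to zero outside the support of $\kappa$. On that support, $\kappa\prod_i(\xi_i')^2=\hat\kappa$. Thus $\nu\le L\hat\kappa$, as required. Also $\nu\le L\kappa$.

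\emph{Total mass.} By (A4) and (A5),
\[
\E(1-|\nu|)_+\le\E(1-W)_++2\sum_i\E\big[L\,|1-\xi_i'|\big].
\]
In term $i$, average over all $s_g$ with $g\ne i$, and then apply Cauchy--Schwarz. By (S1), (S3) and Lemma~\ref{lem:row}(a),
\[
\E\big[L\,|1-\xi_i'|\big]=\E\Big[|1-\xi_i'|\,\ell_i\prod_{g\ne i}\bar\ell_g\Big]\le\sqrt{\frac bm}\sqrt{\frac eq}\le2\theta.
\]
Together with \eqref{eq:W}, this gives $\E(1-|\nu|)_+\le8k\theta$.

\emph{Marginals.} The marginal of $L\kappa$ on block $i$ is $\ell_i\kappa_iW_i$, where $W_i$ is regarded as a function of that block. Since $\nu\le L\kappa$,
\begin{equation}\label{eq:marg}
\E\sum_\sigma\big(\nu_i-\ell_i\hat\kappa_i\big)_+(\sigma)
\le\E\big[\ell_i(W_i-1)_+\big]+\E\sum_\sigma\ell_i(\sigma)\big(\kappa_i-\hat\kappa_i\big)_+(\sigma).
\end{equation}
We have $\E[\ell_iW_i]=\E L=1=\E\ell_i$. So the first term on the right equals $\E[\ell_i(1-W_i)_+]$. The variable $W_i$ does not depend on $s_i$, and hence this term is
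\[
\E\big[\bar\ell_i(1-W_i)_+\big]\le\E(1-W_i)_++\E|\bar\ell_i-1|\le4k\theta+\theta.
\]
Here we used \eqref{eq:W}, Lemma~\ref{lem:row}(a) and $b\ge1$.

The second term on the right of \eqref{eq:marg} can only increase if the marginals are replaced by the joint laws. By (A5), Cauchy--Schwarz, (A1), (S1) and (S2), it is at most
\[
\E\Big[\ell_i\Big(1-\frac{\hat\kappa(y')}{\kappa(y')}\Big)_+\Big]
\le2\,\E\bigg[\ell_i\,\bigg|1-\sqrt{\frac{\hat\kappa(y')}{\kappa(y')}}\bigg|\bigg]
\le2\sqrt k\,\theta.
\]
Summing over $i$ and adding the mass term,
\[
\E\Delta\le8k\theta+k\big(4k+1+2\sqrt k\big)\theta\le15k^2\theta.\qedhere
\]
\end{proof}

\subsubsection*{Step 5: completing the induction}

Let $\cA$ be any event determined by $\view_j$. The quantity $\one_\cA(1-\Delta)$ is a function of $\view_{j-1}$ with values in $[0,1]$. Lemma~\ref{lem:transfer}, the definition of $\eps_{j-1}$, and Lemma~\ref{lem:null} give, in that order,
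\begin{align*}
\PP_j(\cA)&\ge\E_{j-1}[\one_\cA(1-\Delta)]-10k^2\theta\\
&\ge\E_1[\one_\cA(1-\Delta)]-\eps_{j-1}-10k^2\theta\\
&\ge\PP_1(\cA)-\eps_{j-1}-25k^2\theta.
\end{align*}
This proves \eqref{eq:step}, and with it Theorem~\ref{thm:main}.\qed

\section{An explanation of the lower bound}\label{app:idea}

This appendix is informal and is not needed for the proof.

If every node had a private input, the inputs would remain independent given the transcript, and each node could be analyzed separately. Shared edges destroy this. Suppose that every node publishes a hash of its row. Changing one edge then changes two hashes. Restoring them requires changing further edges, which disturbs further nodes. The proof confines these repairs. The pair $s_is_j$ gets its own region, $R_i\times(B_i\cup\{s_j\})$, which has far more entropy than its nodes can publish.

The pairs at the new node $v=s_j$ must all be repaired together, and two difficulties arise. First, the earlier planted nodes have atypical rows, so little can be assumed about their behavior. They are handled by Lemma~\ref{lem:info}. Each such node publishes only $b$ bits and does not know which column of its region is $v$, so its effect on that column is of order $b/m$.

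Second, the prescribed values occur jointly with tiny probability, so a small average effect could be concentrated on exactly those values. Here the separate regions matter. They make the combined effect of the earlier nodes a product $\prod_i\lambda_i(y_i)$ in which each factor involves one block. It is then enough to control each block separately, and one block contains only one prescribed value. This costs a factor $1/q$, where a joint estimate would cost $q^{-(j-1)}$.

The defect $\Delta$ records whether the blocks can be controlled separately in this way. It is computed without the full rows of the earlier planted nodes. It can therefore be estimated in the null graph, where each $s_i$ is just a random member of $R_i$, and carried over by the induction hypothesis. That hypothesis is used once per step, so the errors add instead of multiplying.

\end{document}
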